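# A Short Convergence Proof of Accelerated Policy Gradient for s-Rectangular Robust MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust Markov decision process (robust MDP) asks for a policy that performs well under the worst transition kernel in an ambiguity set. For s-rectangular sets, Chen and Huang (2024) proved global convergence of an entropy regularized policy gradient algorithm with inexact Q functions and gradients. Their proof establishes smoothness of a dual objective through a chain of Lipschitz estimates, and it imports Danskin's theorem, a convergence theorem for natural policy gradient and a gradient dominance lemma. In this work, we give a short, self-contained proof of their main theorem, for the same algorithm, stepsizes and error levels. The smoothness analysis is replaced by one inequality, obtained by subtracting two Bellman equations. Furthermore, a few more lines improve the iteration complexity of the unchanged algorithm from $\mathcal O(\epsilon^{-3}\ln\epsilon^{-1})$ to $\mathcal O(\epsilon^{-2}\ln\epsilon^{-1})$.

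## 1. Introduction

A policy trained by reinforcement learning in one environment may perform poorly in a slightly different one. Robust MDPs (Iyengar, 2005; Nilim and El Ghaoui, 2005) model this risk by letting an adversary choose the transition kernel. The problem is hard in general, but it is tractable for convex s-rectangular ambiguity sets, where the adversary chooses separately at each state (Wiesemann et al., 2013).

Chen and Huang (2024) solve this problem with two loops. The inner loop approximates the best entropy regularized policy for the current kernel, and the outer loop takes a projected gradient ascent step on the kernel. Their Theorem 1 bounds both Nash gaps of the output, and all their complexity results are derived from it. Most of its proof goes into showing that the optimal regularized value has a Lipschitz gradient in the kernel. However, the convergence argument only uses a lower bound on the progress of one step. This leads to the following question.

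> ***Q:*** *Can the progress of one step be read directly from the Bellman equation, so that the whole theorem has a short proof from first principles?*

Table 1: Ingredients of the two proofs. In the middle column, results without a citation are those of Chen and Huang (2024).

| Step | Chen and Huang (2024) | This work |
|---|---|---|
| Inner loop converges | Theorem 2 of Cen et al. (2022); Lemmas 4 and 9 | Proposition 1 |
| Outer step makes progress | Danskin's theorem; Lemmas 5–8 and 16; Proposition 2 | Proposition 2 |
| Short step implies small gap | Lemma 4.3 of Wang et al. (2023); Proposition 3; Lemma 15 | Proposition 3 |

### 1.1. Our Contributions

We answer this question affirmatively. Table 1 compares the two proofs.

**Simpler Proof:** We prove Theorem 1 of Chen and Huang (2024) without quoting any result on robust MDPs or policy gradient methods. The new step is Proposition 2. Its proof never differentiates the optimal value, estimates the change of an occupancy measure, or bounds a log-policy.

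**Full Strength:** Our Theorem 1 covers every stepsize and error level that theirs does. It also removes a factor $1/\tau$ from their first bound and a factor $1+\tau\epsilon_2$ from their second.

**Faster Rate:** The same inequalities improve the outer rate from $(T\beta)^{-1/2}$ to $(T\beta)^{-1}$ (Theorem 2). This addition is not needed for Theorem 1.

### 1.2. Related Works

**Policy Gradient for Robust MDP:** The closest work is Chen and Huang (2024), and we know of no other proof of their theorem. We keep their three-step outline and a version of their recursion for the sensitivity of the optimal Q function. Wang et al. (2023) obtained the kernel gradient and its gradient dominance property, following Agarwal et al. (2021). Proposition 3 includes a short proof of that property. Lin et al. (2024) and Wang et al. (2024) analyze different algorithms, and the latter state faster rates for mirror descent. Kitamura et al. (2026) show that dominance on the policy side fails for general ambiguity sets. We use only the kernel side.

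**Entropy Regularized MDP:** At the stepsize considered here, natural policy gradient is soft policy iteration (Cen et al., 2022; Bhandari and Russo, 2021). Proposition 1 is the classical argument for approximate policy iteration (Bertsekas and Tsitsiklis, 1996), applied to regularized Bellman operators (Geist et al., 2019).

**Projected Gradient Analysis:** Liu et al. (2023) analyze non-robust projected policy gradient beyond the stepsizes allowed by smoothness. Working with an inexact one-step inequality is in the spirit of Devolder et al. (2014). The use of gradient dominance to improve a $T^{-1/2}$ rate to $T^{-1}$ follows Xiao (2022).

## 2. Problem Settings

### 2.1. Robust MDP

Fix finite state and action spaces $\mathcal S$ and $\mathcal A$, a cost $c(s,a,s')\in[0,1]$, a discount factor $\gamma\in(0,1)$ and an initial distribution $\rho$. Let $\Pi$ be the set of stationary policies and $\mathcal P$ a set of transition kernels. For $\tau\ge0$, define

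$$V^{\pi,p}(s):=\mathbb E_{\pi,p}\Big[\sum_{n\ge0}\gamma^n\big(c(s_n,a_n,s_{n+1})+\tau\ln\pi(a_n|s_n)\big)\,\Big|\,s_0=s\Big],\qquad J_\tau(\pi,p):=\rho^\top V^{\pi,p}.$$

A policy is an *$\epsilon$-optimal robust policy* if it minimizes $\Phi(\pi):=\max_{p\in\mathcal P}J_0(\pi,p)$ to within $\epsilon$.

Let $P_{\pi,p}$ be the state transition matrix. Define $w_{\pi,p}^\top:=\rho^\top(I-\gamma P_{\pi,p})^{-1}$, so that $(1-\gamma)w_{\pi,p}$ is the occupancy measure. Note that $w_{\pi,p}\ge\rho$ and that its entries sum to $1/(1-\gamma)$. Throughout, vector inequalities are entrywise, $\|\cdot\|$ is the Euclidean norm, and $D_{\mathcal P}$ is the diameter of $\mathcal P$. We use the standing assumptions of Chen and Huang (2024).

**Assumption 1.** *The set $\mathcal P$ is compact, convex and s-rectangular, i.e., a product over $s$ of sets of blocks $p(\cdot|s,\cdot)$. There is $D<\infty$ such that $(1-\gamma)w_{\pi,p}\le D\rho$ for all $\pi\in\Pi$ and $p\in\mathcal P$.*

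### 2.2. Entropy Regularized Robust MDP

From now on, $\tau\in(0,1]$, $J:=J_\tau$ and $F(p):=\min_\pi J(\pi,p)$. A pair $(\pi,p)$ is an *$(\epsilon,\tau)$-Nash equilibrium* if both gaps $J(\pi,p)-F(p)$ and $\max_{p'\in\mathcal P}J(\pi,p')-J(\pi,p)$ are at most $\epsilon$.

For $x\in\mathbb R^{\mathcal S\times\mathcal A}$, $v\in\mathbb R^{\mathcal S}$, and a kernel or difference of kernels $u$, write

$$(\pi\cdot x)(s):=\sum_a\pi(a|s)x(s,a),\qquad q(u,v)(s,a):=\sum_{s'}u(s'|s,a)\big[c(s,a,s')+\gamma v(s')\big].$$

Let $\sigma(x)$ be the policy with $\sigma(x)(a|s)\propto e^{-x(s,a)/\tau}$. The Q function is $Q^{\pi,p}:=q(p,V^{\pi,p})+\tau\ln\pi$. We write $v_p:=\min_\pi V^{\pi,p}$ and $q_p:=q(p,v_p)$.

We have $J=\rho^\top(I-\gamma P_{\pi,p})^{-1}\bar c$, where $\bar c(s)=\sum_{a,s'}\pi(a|s)p(s'|s,a)[c(s,a,s')+\tau\ln\pi(a|s)]$. Differentiating gives

$$\nabla_pJ(\pi,p)(s,a,s')=w_{\pi,p}(s)\,\pi(a|s)\big[c(s,a,s')+\tau\ln\pi(a|s)+\gamma V^{\pi,p}(s')\big].\tag{1}$$

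## 3. Convergence of Accelerated Robust Policy Gradient

### 3.1. The Algorithm

We restate Algorithm 1 of Chen and Huang (2024), substituting the policy stepsize $\eta=(1-\gamma)/\tau$ prescribed by their theorem.

**Algorithm 1.** Take $p_0\in\mathcal P$, integers $T,T'\ge1$, a stepsize $\beta>0$ and error levels $\epsilon_1,\epsilon_2\ge0$. For $t=0,\dots,T-1$:

1. Start from the uniform policy $\pi_{t,0}$. For $k=0,\dots,T'-1$, take any $\widehat Q_{t,k}$ with $\|\widehat Q_{t,k}-Q^{\pi_{t,k},p_t}\|_\infty\le\epsilon_1$ and set
$$\pi_{t,k+1}(\cdot|s)\propto\pi_{t,k}(\cdot|s)\exp\big[-\widehat Q_{t,k}(s,\cdot)/\tau\big].\tag{2}$$
2. Put $\pi_t:=\pi_{t,T'}$ and $g_t:=\nabla_pJ(\pi_t,p_t)$. Take any $\widehat g_t$ with $\|\widehat g_t-g_t\|\le\epsilon_2$ and set
$$p_{t+1}=\mathrm{proj}_{\mathcal P}(p_t+\beta\widehat g_t).\tag{3}$$

Output $(\pi_{\widetilde T},p_{\widetilde T})$, where $\widetilde T$ minimizes $G_t:=\|p_{t+1}-p_t\|/\beta$ over $0\le t<T$.

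Their Theorem 1 assumes $\beta\le\frac1{2\ell_F}$, where $\ell_F:=\frac{8|\mathcal S||\mathcal A|(1+\gamma\tau\ln|\mathcal A|)^2}{\tau(1-\gamma)^5}$. It bounds the two gaps of the output by

$$\mathcal O\Big(\frac{\gamma^{T'}+\epsilon_1}{\tau}\Big)\quad\text{and}\quad\mathcal O\Big[(1+\tau\epsilon_2)\Big(\frac{\gamma^{T'}+\epsilon_1}{\tau}+\epsilon_2+\frac1{\sqrt{T\beta}}\Big)\Big],\tag{4}$$

respectively. Here and below, $\mathcal O$ hides dependence on $|\mathcal S|$, $|\mathcal A|$, $\gamma$, $D$ and $D_{\mathcal P}$.

### 3.2. Iteration Complexity of Algorithm 1

We use the constants

$$B:=\frac{1+\tau\ln|\mathcal A|}{1-\gamma},\qquad K:=\frac{\sqrt{|\mathcal S|}\,B}{1-\gamma},\qquad \ell:=\frac{2K^2}{\tau(1-\gamma)},\qquad C:=\frac{D(D_{\mathcal P}+\beta K)}{1-\gamma},$$

and the error terms

$$\delta:=\gamma^{T'}B+\frac{2\epsilon_1}{(1-\gamma)^2},\qquad E:=\epsilon_2+\frac{\ell\delta}{K}.$$

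The following three propositions hold under Assumption 1 for every $0\le t<T$. All proofs are in the Appendix.

**Proposition 1 (Inner loop).** *We have $\|V^{\pi_t,p_t}-v_{p_t}\|_\infty\le\delta$. Moreover, $\pi_t=\sigma(\widehat q)$ for some $\widehat q$ with $\|\widehat q-q_{p_t}\|_\infty\le\delta$.*

**Proposition 2 (Ascent inequality).** *For any $p'\in\mathcal P$ and $u:=p'-p_t$,*

$$F(p')-F(p_t)\ge\langle g_t,u\rangle-\ell\|u\|\big(\|u\|+\delta/K\big).\tag{5}$$

**Technical Novelty:** Inequality (5) involves $g_t$, the vector that the algorithm actually estimates, so $\nabla F$ is never needed. To prove it, we subtract the optimal Bellman equations at $p'$ and $p_t$, and write the result as a lower bound on $(I-\gamma P_{\pi_t,p_t})(v_{p'}-v_{p_t})$. The entropy terms cancel in the subtraction. Multiplying by $w_{\pi_t,p_t}^\top$ then gives $F(p')-F(p_t)$ on the left and exactly the weights of (1) on the right. Only one occupancy measure appears, so there is no change of occupancy measure to estimate.

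**Proposition 3 (A short step implies a small gap).**

$$\max_{p\in\mathcal P}J(\pi_t,p)-J(\pi_t,p_t)\le C(G_t+\epsilon_2).\tag{6}$$

These propositions give the main theorem.

**Theorem 1.** *Under Assumption 1, run Algorithm 1 with $\beta\le\frac1{2\ell}$. Then*

$$J(\pi_{\widetilde T},p_{\widetilde T})-\min_{\pi\in\Pi}J(\pi,p_{\widetilde T})\le\delta=\mathcal O(\gamma^{T'}+\epsilon_1),\tag{7}$$

$$\max_{p\in\mathcal P}J(\pi_{\widetilde T},p)-J(\pi_{\widetilde T},p_{\widetilde T})\le C\Big(5E+2\sqrt{\frac B{T\beta}}\Big)=\mathcal O\Big(\frac{\gamma^{T'}+\epsilon_1}\tau+\epsilon_2+\frac1{\sqrt{T\beta}}\Big).\tag{8}$$

*Moreover, $\ell\le\ell_F$, so the bounds (4) hold for every $\beta\le\frac1{2\ell_F}$.*

Applying Proposition 3 at every iterate gives a faster rate.

**Theorem 2.** *Under the conditions of Theorem 1, the left side of (8) is also at most*

$$C\Big(5E+\frac{16(2C+1)}{T\beta}\Big)=\mathcal O\Big(\frac{\gamma^{T'}+\epsilon_1}\tau+\epsilon_2+\frac1{T\beta}\Big).\tag{9}$$

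**Corollary 1 (Iteration Complexity).** *Under Assumption 1, let $\epsilon_1=\epsilon_2=0$, $\tau=\min\big(\frac{\epsilon(1-\gamma)}{3\ln|\mathcal A|},1\big)$ and $\beta=\frac1{2\ell_F}$. There are $T=\mathcal O(\epsilon^{-2})$ and $T'=\mathcal O(\ln\epsilon^{-1})$ for which the output is an $(\epsilon,\tau)$-Nash equilibrium and $\pi_{\widetilde T}$ is an $\epsilon$-optimal robust policy. The total number of updates is $T+TT'=\mathcal O(\epsilon^{-2}\ln\epsilon^{-1})$.*

**Comparison with Existing Works:** Theorem 1 alone recovers the $\mathcal O(\epsilon^{-3}\ln\epsilon^{-1})$ complexity of Chen and Huang (2024). Its explicit bounds depend no worse on $|\mathcal S|$, $|\mathcal A|$, $1-\gamma$ and $D$ than those in their Appendix K. Theorem 2 saves a factor of $\epsilon^{-1}$ in the complexity of this algorithm. We do not claim that this is the best rate among all methods for robust MDPs.

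## 4. Extension to Large State Space

For large state spaces, Chen and Huang (2024) use linear kernels $p_\xi=\Psi\xi$. Here $\xi$ ranges over a compact convex set $\Xi$, and $\mathcal P=\Psi\Xi$ satisfies Assumption 1. Their policy update is still (2), with a linear estimate $\widehat Q_{t,k}$. The kernel update becomes

$$\xi_{t+1}=\mathrm{proj}_\Xi(\xi_t+\beta\widehat g_t),\qquad\|\widehat g_t-\Psi^\top g_t\|\le\epsilon_2,$$

and the output is selected using $G_t:=\|\xi_{t+1}-\xi_t\|/\beta$. Let $M\ge1$ satisfy $\|(p_{\xi'}-p_\xi)(\cdot|s,a)\|_1\le M\|\xi'-\xi\|$ for all $s,a$ and $\xi,\xi'\in\Xi$. One can always take $M=\max(1,\sqrt{|\mathcal S|}\,\|\Psi\|)$.

**Corollary 2.** *Theorems 1 and 2 hold for this algorithm whenever $\beta\le\frac1{2\ell}$, with $\sqrt{|\mathcal S|}$ replaced by $M$ in $K$ and with $D_{\mathcal P}$ replaced by the diameter of $\Xi$. The comparison with $\ell_F$ is omitted.*

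The sample complexities of Chen and Huang (2024) combine their Theorem 1 with a separate analysis of estimators that attain $\epsilon_1$ and $\epsilon_2$. We do not reprove that statistical analysis. Our bounds allow arbitrary errors within these levels, so they hold for any estimators on the event that the levels are met.

## 5. Conclusion

This work proves the convergence theorem of Chen and Huang (2024) from the Bellman equation and two elementary properties of the softmin. A one-sided ascent inequality replaces their smoothness analysis, and the same inequalities give iteration complexity $\mathcal O(\epsilon^{-2}\ln\epsilon^{-1})$. The stepsize is still of order $\tau$, and it would be interesting to remove this restriction.

# Appendix

## A. Basic Properties

**Bellman operator.** The map $\mathcal T_{\pi,p}v:=\pi\cdot(q(p,v)+\tau\ln\pi)$ is affine in $v$, with linear part $\gamma P_{\pi,p}$ and fixed point $V^{\pi,p}$. Hence, for every $v$,

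$$V^{\pi,p}-v=(I-\gamma P_{\pi,p})^{-1}(\mathcal T_{\pi,p}v-v).\tag{10}$$

This is the performance difference identity (Kakade and Langford, 2002). The inverse has nonnegative entries and row sums $1/(1-\gamma)$.

**Differences of kernels.** Entropy lies in $[0,\ln|\mathcal A|]$. Thus every value function $V$ has entries in $\big[-\frac{\tau\ln|\mathcal A|}{1-\gamma},\frac1{1-\gamma}\big]$, an interval of length $B$, and $|c+\gamma V|\le B$.

Let $u$ be a difference of kernels. Each row $u(\cdot|s,a)$ has 1-norm at most $\sqrt{|\mathcal S|}\,\|u\|$, so

$$\|q(u,V)\|_\infty\le(1-\gamma)K\|u\|,\qquad\|q(u,v)-q(u,v')\|_\infty\le K\|u\|\,\|v-v'\|_\infty.\tag{11}$$

Each row also sums to zero, so the logarithm in (1) drops out:

$$\langle\nabla_pJ(\pi,p),u\rangle=w_{\pi,p}^\top\big(\pi\cdot q(u,V^{\pi,p})\big).\tag{12}$$

**Softmin.** The policy $\sigma(x)$ minimizes $\pi\cdot(x+\tau\ln\pi)$ at every state, because this expression equals $\tau\,\mathrm{KL}(\pi\|\sigma(x))$ plus a term independent of $\pi$. Also,

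$$\|(\sigma(x)-\sigma(y))\cdot z\|_\infty\le\|x-y\|_\infty\|z\|_\infty/\tau.\tag{13}$$

Indeed, at a fixed state, the derivative of $\mu=\sigma(x)$ in a direction $f$ has entries $-\mu(a)(f(a)-\mathbb E_\mu f)/\tau$. Its 1-norm is at most $\sqrt{\mathrm{Var}_\mu f}/\tau\le\|f\|_\infty/\tau$. Integrating from $y$ to $x$ gives (13).

**Optimal values.** The map $v\mapsto\min_\pi\mathcal T_{\pi,p}v$ is a $\gamma$-contraction in the sup norm. At its fixed point $v$, the minimum is attained by $\sigma(q(p,v))$. By (10), $v\le V^{\pi,p}$ for all $\pi$, with equality for this minimizer. Therefore $v=v_p$ is a value function and $F(p)=\rho^\top v_p$. With $\pi_p:=\sigma(q_p)$,

$$v_p=\mathcal T_{\pi_p,p}v_p\le\mathcal T_{\pi,p}v_p\qquad\text{for all }\pi\in\Pi.\tag{14}$$

## B. Proof of Proposition 1

Fix $p=p_t$. Write $V_k:=V^{\pi_{t,k},p}$, $\mathcal T_k:=\mathcal T_{\pi_{t,k},p}$ and $\widehat q_k:=\widehat Q_{t,k}-\tau\ln\pi_{t,k}$. Then $\|\widehat q_k-q(p,V_k)\|_\infty\le\epsilon_1$, and (2) says that $\pi_{t,k+1}=\sigma(\widehat q_k)$. The minimizing property of $\sigma$ gives

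$$\mathcal T_{k+1}V_k\le\mathcal T_{\pi,p}V_k+2\epsilon_1\qquad\text{for all }\pi\in\Pi.\tag{15}$$

Taking $\pi=\pi_{t,k}$ and applying (10) yields $V_{k+1}\le V_k+\frac{2\epsilon_1}{1-\gamma}$. Hence

$$v_p\le V_{k+1}=\mathcal T_{k+1}V_{k+1}\le\mathcal T_{k+1}V_k+\frac{2\gamma\epsilon_1}{1-\gamma}\overset{(i)}\le\mathcal T_{\pi_p,p}V_k+\frac{2\epsilon_1}{1-\gamma}\overset{(ii)}\le v_p+\gamma\|V_k-v_p\|_\infty+\frac{2\epsilon_1}{1-\gamma},$$

where (i) uses (15) and (ii) uses (14). By induction, $\|V_k-v_p\|_\infty\le\gamma^kB+\frac{2\epsilon_1}{(1-\gamma)^2}$. At $k=T'$ this is the first claim.

For the second claim, take $\widehat q=\widehat q_{T'-1}$. Since $(1-\gamma)^2+2\gamma\le2$,

$$\|\widehat q-q_p\|_\infty\le\epsilon_1+\gamma\|V_{T'-1}-v_p\|_\infty\le\delta.\qquad\square$$

## C. Proof of Proposition 2

Write $\pi=\pi_t$ and $p=p_t$, and put $h:=v_{p'}-v_p$, $z:=q_{p'}-q_p$ and $b:=K\|u\|$. Subtract (14) at $p$ from (14) at $p'$, once using $\pi_{p'}$ in both and once using $\pi_p$ in both. Together with the definition of $q$, this gives

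$$\pi_{p'}\cdot z\le h\le\pi_p\cdot z,\qquad z(s,a)=q(u,v_{p'})(s,a)+\gamma\sum_{s'}p(s'|s,a)h(s').\tag{16}$$

By (11), $\|h\|_\infty\le\|z\|_\infty\le(1-\gamma)b+\gamma\|h\|_\infty$, so both norms are at most $b$. Proposition 1 then gives

$$\|v_{p'}-V^{\pi,p}\|_\infty\le b+\delta,\qquad\|q_{p'}-\widehat q\|_\infty\le b+\delta.$$

Therefore,

$$\begin{aligned}(I-\gamma P_{\pi,p})h&\overset{(i)}\ge\pi\cdot q(u,v_{p'})+(\pi_{p'}-\pi)\cdot z\\&\overset{(ii)}\ge\pi\cdot q(u,V^{\pi,p})-b(b+\delta)-\frac{b(b+\delta)}\tau.\end{aligned}$$

Here (i) uses $h\ge\pi_{p'}\cdot z$ and $\pi\cdot z=\pi\cdot q(u,v_{p'})+\gamma P_{\pi,p}h$, both from (16). Step (ii) uses (11), and (13) with $\pi_{p'}=\sigma(q_{p'})$ and $\pi=\sigma(\widehat q)$.

Multiply by $w_{\pi,p}^\top\ge0$. The left side becomes $\rho^\top h=F(p')-F(p)$. By (12) and $\tau\le1$, the right side is at least $\langle g_t,u\rangle-\frac{2b(b+\delta)}{\tau(1-\gamma)}$. This is (5). $\square$

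## D. Proof of Proposition 3

Since $\mathcal P$ is convex, the projection (3) satisfies $\langle p_t+\beta\widehat g_t-p_{t+1},\,p-p_{t+1}\rangle\le0$ for all $p\in\mathcal P$. Thus

$$\langle g_t,p-p_{t+1}\rangle\le\frac1\beta\langle p_{t+1}-p_t,\,p-p_{t+1}\rangle+\epsilon_2\|p-p_{t+1}\|.\tag{17}$$

Fix $p'\in\mathcal P$. Put $V:=V^{\pi_t,p_t}$ and $r:=\mathcal T_{\pi_t,p'}V-V=\pi_t\cdot q(p'-p_t,V)$. Let $p''$ agree with $p'$ at the states where $r>0$, and with $p_t$ elsewhere. By s-rectangularity, $p''\in\mathcal P$. Then

$$J(\pi_t,p')-J(\pi_t,p_t)\overset{(i)}=w_{\pi_t,p'}^\top r\overset{(ii)}\le\frac D{1-\gamma}w_{\pi_t,p_t}^\top\max(r,0)\overset{(iii)}=\frac D{1-\gamma}\langle g_t,p''-p_t\rangle,$$

where (i) uses (10), (ii) uses $0\le(1-\gamma)w_{\pi_t,p'}\le D\rho\le Dw_{\pi_t,p_t}$, and (iii) uses (12).

Finally, (17) gives $\langle g_t,p''-p_{t+1}\rangle\le D_{\mathcal P}(G_t+\epsilon_2)$, while (11) and (12) give $\langle g_t,p_{t+1}-p_t\rangle\le\beta KG_t$. Adding these two bounds proves (6). $\square$

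## E. Proof of Theorem 1

Bound (7) follows from Proposition 1 by averaging over $\rho$.

For (8), taking $p=p_t$ in (17) gives $\langle g_t,p_{t+1}-p_t\rangle\ge\beta G_t(G_t-\epsilon_2)$. Proposition 2 and $\ell\beta\le\frac12$ then imply

$$F(p_{t+1})-F(p_t)\ge\beta G_t\big(G_t/2-E\big).\tag{18}$$

Let $G:=G_{\widetilde T}=\min_tG_t$. If $G>4E$, every step increases $F$ by at least $\beta G_t^2/4\ge\beta G^2/4$. Since $F$ ranges over an interval of length $B$, this forces $T\beta G^2/4\le B$. In all cases, therefore,

$$G\le\max\big(4E,\,2\sqrt{B/(T\beta)}\big).$$

Proposition 3 and $\epsilon_2\le E$ now give (8). The stated orders follow from $\tau\le1$ and $\beta K\le1$.

Finally, $1+\ln|\mathcal A|\le2\sqrt{|\mathcal A|}$ gives

$$\ell=\frac{2|\mathcal S|(1+\tau\ln|\mathcal A|)^2}{\tau(1-\gamma)^5}\le\frac{8|\mathcal S||\mathcal A|}{\tau(1-\gamma)^5}\le\ell_F.\qquad\square$$

## F. Proof of Theorem 2

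Put $C':=2C+1$. As in Appendix E, it suffices to show that $G\le16C'/(T\beta)$ when $G>4E$. In that case $\epsilon_2,\delta\le E\le G_t$ for all $t<T$. Since $F(p)\le J(\pi_t,p)$ for every $p$, Propositions 1 and 3 give

$$\sup_{\mathcal P}F-F(p_t)\le C(G_t+\epsilon_2)+\delta\le C'G_t.$$

For $0\le t\le T$, let $y_t:=\sup_{\mathcal P}F-F(p_t)+C'G$. Then $y_t\ge C'G>0$, and $y_t\le2C'G_t$ for $t<T$. By (18), $y_t$ decreases and

$$y_t-y_{t+1}\ge\frac{\beta G_t^2}4\ge\frac{\beta\,y_ty_{t+1}}{16C'^2}.$$

Dividing by $y_ty_{t+1}$ and summing over $t$ yields $\frac1{C'G}\ge\frac1{y_T}\ge\frac{T\beta}{16C'^2}$. $\square$

## G. Proofs of Corollaries 1 and 2

**Corollary 1.** As $\epsilon\to0$, both $\tau$ and $\beta$ are of order $\epsilon$. By (7) and (9), suitable $T'=\mathcal O(\ln\epsilon^{-1})$ and $T=\mathcal O(\epsilon^{-2})$ make both gaps at most $\epsilon/3$. (Using (8) instead requires $T=\mathcal O(\epsilon^{-3})$.) The choice of $\tau$ ensures $J\le J_0\le J+\epsilon/3$. Hence

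$$\Phi(\pi_{\widetilde T})\le\max_{p\in\mathcal P}J(\pi_{\widetilde T},p)+\frac\epsilon3\le F(p_{\widetilde T})+\epsilon\le\min_{\pi\in\Pi}\Phi(\pi)+\epsilon.\qquad\square$$

**Corollary 2.** For $u=\Psi(\xi'-\xi)$, the bounds (11) hold with the new $K$ and with $\|\xi'-\xi\|$ in place of $\|u\|$. Also, $\langle g_t,u\rangle=\langle\Psi^\top g_t,\xi'-\xi\rangle$, and (17) holds in $\Xi$ with $\Psi^\top g_t$ in place of $g_t$. The kernel $p''$ of Appendix D lies in $\mathcal P=\Psi\Xi$, so it has a parameter $\xi''\in\Xi$. The proofs of (7)–(9) use the norm and the projection only through (11) and (17), so they apply with these substitutions. $\square$
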